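\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tP}{\tilde P}
\newcommand{\tZ}{\tilde Z}
\newcommand{\txi}{\tilde\xi}

\title{Exact worst-case error of the asymptotic variance\\ in risk-aware Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The central-limit approach evaluates the risk of a policy through the asymptotic variance of its cumulative reward, often computed from an estimated transition kernel. We determine exactly how wrong this variance can be, given the error in the kernel and a common bound on the ergodicity coefficients. The answer does not depend on the number of states. For every unichain kernel, we also show that the condition number of the variance is, up to absolute constants, the square of that of the stationary distribution. For kernels estimated by simulation, we give a high-probability bound whose leading term has the Cram\'er--Rao variance, once the number of samples per state is logarithmic in the number of states.
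\end{abstract}

\section{Introduction}

In a risk-aware Markov decision process (MDP), a policy is judged by the distribution of its cumulative reward. Over a long horizon this distribution is close to normal, so the value-at-risk and the mean-variance risk are governed by the long-run mean and the asymptotic variance $\sigma^2$. \citet{yyx} base a policy evaluation method on this fact. When the transition kernel is unknown, they compute $\sigma^2$ from an estimate whose rows have $\ell_1$ error at most $\epsilon$ with probability $1-\delta$.

Their main result (Theorem 2 there) bounds the resulting error with probability $1-38\delta$. By its condition (C2), the accuracy that it certifies is never better than
\begin{equation}\label{old}
\frac{2|\X|^6\,\epsilon}{c^3(1-\tau)}.
\end{equation}
Here $\X$ is the state space, $c\le1$ is an assumed lower bound on a singular value, and $\tau$ is the ergodicity coefficient of the estimate plus $\epsilon$. Thus $\tau$ bounds the ergodicity coefficients of both kernels.

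Our first contribution replaces \eqref{old} by the exact answer. For rewards in $[-1,1]$, ergodicity coefficients at most $\tau$, and $\epsilon\le1-\tau$, the largest possible error is
\begin{equation}\label{new}
\frac{(1+\tau)\,\epsilon\,(2-2\tau-\epsilon)}{(1-\tau)^3}.
\end{equation}
It is attained on every state space with at least two states. The resulting guarantee holds with probability $1-\delta$ and needs no assumption on singular values.

Our second contribution removes the condition $\tau<1$. Let $\kappa$ be the usual condition number of the stationary distribution. For each unichain kernel, periodic ones included, the worst-case error has order exactly $\kappa^2\epsilon$ when $\kappa\epsilon\le1/2$. Our third contribution concerns the empirical kernel with $n$ samples per state. Once $n$ is of order $\kappa\log|\X|$, the error is $O(\kappa^{3/2}n^{-1/2}+\kappa^2n^{-1}\log|\X|)$, even though $\epsilon$ may still be close to $2$.

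\subsection{Distinction from related works}

For the stationary distribution, and hence for the mean, sharp perturbation bounds are classical. \citet{schweitzer} gave the basic identities, \citet{seneta88,seneta91} derived bounds through ergodicity coefficients, and \citet{kns} showed that $\kappa$ is the smallest condition number for our norms. \citet{jm} obtain sharp bounds for time averages by dominating the disagreements of two coupled chains with a two-state chain. That chain reappears in Example \ref{ex}. Their coupling controls the difference of two cumulative rewards. The difference of the variances is the covariance of that difference with the sum, and we bound it by another method.

For the variance, Lipschitz continuity in the kernel is familiar from adaptive Markov chain Monte Carlo; see \citet[Lemma 8 and the proof of Lemma 18]{lv}. Arguments of that kind give dimension-free upper bounds, and we do not regard the order $\kappa^2\epsilon$ of the upper bound as new in itself. To our knowledge, neither the exact value \eqref{new}, nor its slope at $\epsilon=0$, nor a matching lower bound for every kernel was known.

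On the statistical side, \citet{tl} prove asymptotic normality of the maximum likelihood estimator of $\sigma^2$. Finite-sample bounds for other estimators are given by \citet{gp}, \citet{apm} and \citet{mns}. These works observe one trajectory of the true chain and do not cover an arbitrary kernel estimate. Our third result uses a simulator, which is a stronger form of access, and gives a finite-sample bound with the efficient variance. Its proof adapts the total-variance argument of \citet{amk} and the leave-one-out idea of \citet{aky}. For the average reward, related arguments appear in \citet{zc} and in \citet[Appendix F]{lyap}.

Section 2 fixes the notation. Section 3 states the results, the main one being Theorem \ref{thm_exact}, and outlines their proofs. Section 4 concludes, and the appendix contains the complete proofs.

\section{Problem formulation}

Fix a policy in an MDP with a finite state space $\X$, where $|\X|\ge2$. The policy induces a transition kernel $P$ and a reward function $r:\X\to[-1,1]$; we omit it from the notation. Functions are column vectors, measures are row vectors, and products of functions are pointwise. We write $\one_x$ for the indicator of $x$, and $f\equiv f'$ when $f-f'$ is constant. The variance of $f$ under $P(x,\cdot)$ is $\Var_x(f)$.

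A kernel is \emph{unichain} if it has a unique stationary distribution $\xi$. Its deviation matrix $Z=(I-P+\one\xi)^{-1}-\one\xi$ then satisfies
\[
(I-P)Z=Z(I-P)=I-\one\xi,\qquad Z\one=0,\qquad \xi Z=0 .
\]
With $\bar r=r-\xi r$, the function $h=Zr$ solves the Poisson equation $h-Ph=\bar r$. The asymptotic variance is
\begin{equation}\label{var}
\sigma^2(P,r)=\xi\big(h^2-(Ph)^2\big)=\sum_x\xi(x)\Var_x(h)=\Cov_\xi(r,2h-r).
\end{equation}
We abbreviate it to $\sigma^2(P)$. For $\lambda\ge0$, the mean-variance risk is $\rho_\lambda(P)=-\xi r+\lambda\sigma^2(P)$.

Let $[f]=(\max f-\min f)/2$, so that $|\Cov_\xi(f,f')|\le[f][f']$. Let $\M$ be the set of row vectors with $\mu\one=0$ and $\|\mu\|_1\le2$. It is the convex hull of the vectors $(\one_y-\one_{y'})^\top$. The \emph{ergodicity coefficient} of a matrix $Q$ with constant row sums is
\[
\tau_1(Q)=\max_{[f]\le1}[Qf]=\tfrac12\max_{\mu\in\M}\|\mu Q\|_1 .
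\]
It is a seminorm, bounded by the largest absolute row sum $\|Q\|_\infty$. We set $\kappa=\tau_1(Z)$. Since $[f]=[(I-P)Zf]\le2[Zf]$, we have $\kappa\ge1/2$. If $\tau_1(P)<1$, then $P$ is unichain and $\kappa\le\sum_{j\ge0}\tau_1(P^j)\le1/(1-\tau_1(P))$.

On the support of $\xi$, let $P^*(x,y)=\xi(y)P(y,x)/\xi(x)$ be the reversed kernel. Let $h^*$ solve $h^*-P^*h^*=\bar r$ there, with $\xi h^*=0$, and set $h^*=0$ elsewhere. As $P^*$ is the adjoint of $P$ in $L^2(\xi)$,
\begin{equation}\label{dual}
\xi(\bar r\,Zf)=\xi\big(h^*\,(I-P)Zf\big)=\xi(h^*f)\qquad\text{for all }f.
\end{equation}

We compare $P$ with a second unichain kernel $\tP=P+\Delta$, whose associated objects carry tildes. Put $U=\Delta\tZ$. Applying $\xi$ and $Z$ to $(I-P)\tZ f=f-\txi f+Uf$ gives the standard identities
\begin{equation}\label{pert}
(\txi-\xi)f=\xi Uf,\qquad \tZ f\equiv Z(I-P)\tZ f=Zf+ZUf .
\end{equation}
Our goal is to bound $|\sigma^2(\tP)-\sigma^2(P)|$.

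\section{Policy evaluation}

We first allow an arbitrary error in the kernel, with and without a bound on the ergodicity coefficient. We then consider the error produced by simulation.

\subsection{Ergodicity coefficient is less than one}

For $0\le\tau<1$ and $\epsilon\ge0$, define
\[
\gamma=1-\tau,\qquad L=\frac{1+\tau}{1-\tau},\qquad s=\min\Big\{1,\frac{\epsilon}{\gamma}\Big\},\qquad \omega_\tau(\epsilon)=L\,s(2-s).
\]
For $\epsilon\le\gamma$, the last quantity is \eqref{new}. The following example shows that an error of this size can occur.

\begin{example}[Rare excursions]\label{ex}
Let $\xi_p$ put mass $1-p$ on a state with reward $1$ and mass $p$ on a state with reward $-1$. Let $Q_p=\tau I+\gamma\one\xi_p$. Then $\tau_1(Q_p)=\tau$, $\kappa=1/\gamma$ and $h=\bar r/\gamma$. Hence
\[
\sigma^2(Q_p)=4p(1-p)L,\qquad \|Q_p-Q_{p'}\|_\infty=2\gamma|p-p'| .
\]
The kernels $Q_0$ and $Q_{s/2}$ are within distance $\epsilon$, and their variances differ by $\omega_\tau(\epsilon)$. On two states, the pairs $(Q_p,Q_{p+s/2})$ with $p\downarrow0$ approach this value through ergodic chains with positive variance.
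\end{example}

Our main theorem says that no pair of kernels does worse, whatever the number of states.

\begin{theorem}\label{thm_exact}
Suppose that $\tau_1(P),\tau_1(\tP)\le\tau<1$ and $\|\tP-P\|_\infty\le\epsilon$. Then, for every $r:\X\to[-1,1]$,
\[
|\sigma^2(\tP)-\sigma^2(P)|\le\omega_\tau(\epsilon).
\]
For every $\X$, $\tau$ and $\epsilon$, equality holds for some $P$, $\tP$ and $r$.
\end{theorem}

\begin{proof}[Outline of the proof]
Let $\tau>0$. We have $2\tZ r-r\equiv\tZ r+\tP\tZ r$ and $[\tZ r+\tP\tZ r]\le L$. So there is a function $G$ with
\begin{equation}\label{G}
\|G\|_\infty\le1,\qquad LG\equiv2\tZ r-r .
\end{equation}
By \eqref{pert}, the difference of the variances can be written exactly in terms of $Ur$, $UG$, $U(rG)$ and $h^*$. The key fact is that the first three cannot all be large at the same state. Define
\[
q(a,b)=\frac{(a+b)^2}{8}+\frac{(a-b)^2}{8\tau}.
\]

\begin{lemma}\label{lem_key}
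Let $\tau_1(\tP)\le\tau$ with $0<\tau<1$, and let $G$ satisfy \eqref{G}. For every $\mu\in\M$, the numbers $A=\gamma\mu\tZ r$, $B=\gamma\mu\tZ G$ and $C=\gamma\mu\tZ(rG)$ satisfy
\[
C+q(A,B)\le2 .
\]
\end{lemma}

The term containing $h^*$ is controlled by the variance that is being subtracted.

\begin{lemma}\label{lem_back}
If $\tau_1(P)\le\tau<1$, then $\xi\big((h^*)^2\big)\le\sigma^2(P)/\gamma$.
\end{lemma}

Completing squares then gives the slightly stronger inequality
\begin{equation}\label{strong}
\sigma^2(\tP)\le Ls(2-s)+(1-s^2)\,\sigma^2(P).
\end{equation}
The theorem follows by symmetry and Example \ref{ex}.
\end{proof}

We now apply the theorem to the estimator of \citet{yyx}, under their assumption on the estimated kernel.

\begin{assumption}\label{asu}
The estimate $P_{n_1}$ is a transition kernel with $\mathbb{P}(\|P_{n_1}-P\|_\infty\le\epsilon_1)\ge1-\delta_1$.
\end{assumption}

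Their estimator uses a row $\nu$ of the matrix power $(P_{n_1})^{n_2}$ in place of the stationary distribution:
\[
F=(I-P_{n_1}-\one\nu)^{-1}(r-\nu r),\qquad \sigma^2_{n_1,n_2}=\nu\big(F^2-(P_{n_1}F)^2\big).
\]

\begin{corollary}\label{cor_est}
Let $\tau=\tau_1(P_{n_1})+\epsilon_1$. Under Assumption \ref{asu}, the following holds with probability at least $1-\delta_1$. If $\tau<1$, then for all $r:\X\to[-1,1]$ and $n_2\ge1$ the estimator is well defined, and
\[
|\sigma^2_{n_1,n_2}-\sigma^2(P)|\le\omega_\tau(\epsilon_1)+\frac{16\,\tau^{n_2}}{1-\tau}.
\]
\end{corollary}

The next corollary treats the scale $\sigma$ that enters the value-at-risk, and the mean-variance risk. It also shows that, to first order in $\epsilon$, no other use of the estimated kernel has a smaller worst-case error than substitution.

\begin{corollary}\label{cor_risk}
(i) Under the hypotheses of Theorem \ref{thm_exact},
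\[
|\sigma(\tP)-\sigma(P)|\le\sqrt{\omega_\tau(\epsilon)},\qquad
|\rho_\lambda(\tP)-\rho_\lambda(P)|\le\frac{\epsilon}{1-\tau}+\lambda\omega_\tau(\epsilon).
\]
Both bounds are attained when $\epsilon\le1-\tau$.

(ii) Let $\Phi$ range over all real functions of $(\tP,r)$. Then
\[
\inf_\Phi\ \sup\ |\Phi(\tP,r)-\sigma^2(P,r)|=\tfrac12\,\omega_\tau(2\epsilon),
\]
where the supremum is over $\|r\|_\infty\le1$ and kernels with $\tau_1(P)\le\tau$ and $\|\tP-P\|_\infty\le\epsilon$.
\end{corollary}

By part (i), Algorithm \ref{alg} returns an interval that contains the true risk with probability at least $1-\delta_1$.

\begin{algorithm}[H]
\caption{Policy evaluation with an error certificate}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $P_{n_1}$ and $\epsilon_1$ as in Assumption \ref{asu}, reward $r$, and $\lambda\ge0$.
\State Set $\tau=\epsilon_1+\frac12\max_{x,y}\|P_{n_1}(x,\cdot)-P_{n_1}(y,\cdot)\|_1$. If $\tau\ge1$, return $\mathbb{R}$.
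\State Compute $\rho_\lambda(P_{n_1})$ using \eqref{var}.
\State \textbf{Output:} The interval $\rho_\lambda(P_{n_1})\pm\big(\epsilon_1/(1-\tau)+\lambda\omega_\tau(\epsilon_1)\big)$.
\end{algorithmic}
\end{algorithm}

\subsection{Transition kernel is only unichain}

The ergodicity coefficient equals one as soon as two rows have disjoint supports. The next theorem covers such kernels, and its lower bound applies to each kernel separately.

\begin{theorem}\label{thm_kappa}
There is an absolute constant $c_0>0$ such that the following holds for every unichain kernel $P$.

(i) If $\kappa\epsilon<1$, then every kernel with $\|\tP-P\|_\infty\le\epsilon$ is unichain, and for every $r:\X\to[-1,1]$,
\[
|\sigma^2(\tP)-\sigma^2(P)|\le\frac{6\kappa^2\epsilon}{1-\kappa\epsilon}.
\]

(ii) If $\kappa\epsilon\le1/2$, then some such $\tP$ and $r$ satisfy $|\sigma^2(\tP)-\sigma^2(P)|\ge c_0\kappa^2\epsilon$.
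\end{theorem}

In \eqref{old}, $c$ bounds the singular values of $H=I-P-\one\xi$ from below, and Assumption 5 of \citet{yyx} implies $c>2\sqrt{|\X|}\epsilon$. Since $H^{-1}f\equiv Zf$, we have $\kappa\le\sqrt{|\X|}/c$. Under their hypotheses, the bound in (i) is therefore at most $12|\X|\epsilon/c^2$, which is always smaller than \eqref{old}.

\begin{proof}[Outline of the proof]
Define
\[
k=h+Ph,\qquad g=\bar rk=h^2-(Ph)^2,\qquad W=Zg,\qquad \psi_x=W+2h^*(x)h .
\]
The differential of $\sigma^2$ at $P$ will turn out to be
\begin{equation}\label{D}
D(\Delta)=\sum_x\xi(x)(\Delta\psi_x)(x)=\xi\Delta Zg+2\xi(\bar r\,Z\Delta Zr),
\end{equation}
where the two expressions agree by \eqref{dual}. We measure its size by
\[
J=\sum_x\xi(x)[\psi_x],\qquad V=\sum_x\xi(x)^2\Var_x(\psi_x).
\]

\begin{lemma}\label{lem_grad}
We have $J\le6\kappa^2$ and $V\le200\kappa^3$. If $[h]=\kappa$, then $J\ge\kappa^2/40$.
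\end{lemma}

For the remainder we use a norm that averages over about $\kappa$ steps. For $u>0$, let $K_u=(I+u(I-P))^{-1}$. This is a stochastic matrix that commutes with $P$ and $Z$, and $\xi K_u=\xi$. Put $\|f\|_*=\|K_\kappa|f|\|_\infty$, so that $|\xi f|\le\|f\|_*\le\|f\|_\infty$.

\begin{lemma}\label{lem_norm}
For all $f$ and $x$, we have $[Zf]\le2\kappa\|f\|_*$ and $\sum_yK_\kappa(x,y)\Var_y(Zf)\le12\kappa\|f\|_*^2$.
\end{lemma}

Call $f$ \emph{$\theta$-regular} if $\|\Delta Zf'\|_*\le\theta\|f'\|_*$ holds both for $f'=f$ and for $f'=Uf$.

\begin{lemma}\label{lem_exp}
Let $P$ and $\tP$ be unichain, $\theta\le1/2$ and $\eta=ZUr$. Every $\theta$-regular $f$ satisfies $\|Uf\|_*\le2\theta\|f\|_*$. If $r$, $g$, $\bar r\eta$ and $k+2\eta$ are $\theta$-regular, then
\[
|\sigma^2(\tP)-\sigma^2(P)-D(\Delta)|\le136\,\kappa\theta^2 .
\]
\end{lemma}

Part (i) follows by integrating $D$ along the segment from $P$ to $\tP$. For part (ii), we move mass in row $x$ to a maximizer or a minimizer of $\psi_x$.
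\end{proof}

\subsection{Transition kernel is estimated by simulation}

Let $\hat P$ be the empirical kernel obtained from $n$ samples of each row of $P$, all independent. If the rows of $P$ are uniform, then $\|\hat P-P\|_\infty\ge2(1-n/|\X|)$. Any bound based on Assumption \ref{asu} may therefore need $n$ of order $|\X|$. The variance itself becomes accurate much earlier.

\begin{theorem}\label{thm_sample}
There is an absolute constant $C_0$ with the following property. Let $P$ be unichain, $r:\X\to[-1,1]$, $\delta\in(0,1)$ and $n\ge C_0\kappa\log(|\X|/\delta)$. With probability at least $1-\delta$, the kernel $\hat P$ is unichain and
\[
|\sigma^2(\hat P)-\sigma^2(P)|\le\sqrt{\frac{2V\log(4/\delta)}{n}}+\frac{C_0\kappa^2\log(|\X|/\delta)}{n},
\]
where $V\le200\kappa^3$.
\end{theorem}

The proof verifies the hypothesis of Lemma \ref{lem_exp} with $\theta$ of order $\sqrt{\kappa\log(|\X|/\delta)/n}$. Since $D$ is the differential of $\sigma^2$, the number $V/n$ is the Cram\'er--Rao bound for this sampling scheme. The bound on $V$ and the condition on $n$ both have the right order, as the following example shows.

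\begin{example}[Sharpness]
Take the kernels of Example \ref{ex}. For $Q_{1/2}$ on two states, $\psi_x=2\kappa^2r(x)r$ and $\Var_x(r)=1-\tau^2$. Hence $V=2(1+\tau)\kappa^3$.

For $Q_0$, the empirical kernel is unichain exactly when it has no second absorbing state. This has probability $(1-\tau^n)^{|\X|-1}$. Let $\tau\ge1/2$ and $\delta\le1/2$. For the probability to reach $1-\delta$, we need $(|\X|-1)\tau^n\le2\delta$, and hence $n\ge\frac\kappa2\log\frac{|\X|-1}{2\delta}$.
\end{example}

\section{Conclusion}

We found the exact worst-case effect of an error in the transition kernel on the asymptotic variance and on the mean-variance risk, given a common bound on the ergodicity coefficients. Without such a bound, we found the order of the effect on the variance for every unichain kernel. We also showed that sampling error is much less harmful than an arbitrary error of the same norm. The constants in Theorems \ref{thm_kappa} and \ref{thm_sample} are not optimized. We have not treated the third-moment term in the Edgeworth approximation of the value-at-risk, and we do not know its exact worst-case error.

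\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem_key}}
\begin{proof}
The form $q$ satisfies
\begin{equation}\label{q}
q(a,b)\ge\frac{a^2+b^2}{4},\qquad q(a,b)\ge\frac{a^2}{2(1+\tau)}.
\end{equation}
The first inequality uses $\tau\le1$. The second is the Cauchy--Schwarz inequality applied to $2a=(a+b)+(a-b)$.

The quantity $C+q(A,B)$ is convex in $\mu$. Its maximum $M$ over $\M$ is thus attained at some $\mu=(\one_y-\one_{y'})^\top$. Fix this $\mu$, and let $a=\mu r$, $b=\mu G$ and $w=\mu(rG)$. The vector $\mu'=\mu\tP/\tau$ also lies in $\M$; denote its three numbers by $A',B',C'$. Since $\mu\tZ=\mu+\mu\tP\tZ$,
\[
(A,B,C)=\gamma(a,b,w)+\tau(A',B',C').
\]
Applying $\mu$ to \eqref{G} gives $2A=(1+\tau)b+\gamma a$. Therefore
\[
\tau(a-A')=a-A=\tfrac12(1+\tau)(a-b).
\]
As $q$ is a quadratic form and $\gamma+\tau=1$, the second bound in \eqref{q} yields
\begin{align*}
q(A,B)&=\tau q(A',B')+\gamma\big(q(a,b)-\tau q(a-A',b-B')\big)\\
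&\le\tau q(A',B')+\gamma\Big(q(a,b)-\frac{(1+\tau)(a-b)^2}{8\tau}\Big)
=\tau q(A',B')+\gamma\,\frac{ab}{2}.
\end{align*}
Adding $C=\gamma w+\tau C'$ gives $M\le\tau M+\gamma(w+ab/2)$, that is, $M\le w+ab/2$. Finally,
\begin{align*}
w+\frac{ab}2&=r(y)\frac{3G(y)-G(y')}{2}-r(y')\frac{G(y)+G(y')}{2}\\
&\le\frac{|3G(y)-G(y')|+|G(y)+G(y')|}{2}
=\max\{2|G(y)|,\,|G(y)-G(y')|\}\le2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Lemma \ref{lem_back}}
\begin{proof}
We work on the support of $\xi$, with the norm of $L^2(\xi)$. By \eqref{var} and \eqref{dual},
\[
\sigma^2(P)=2\xi(\bar rh^*)-\|\bar r\|^2=\|h^*\|^2-\|P^*h^*\|^2 .
\]
It remains to show that $\|P^*h^*\|^2\le\tau\|h^*\|^2$. This is a known contraction property \citep{cohen}, with the following short proof. The operator $PP^*$ is self-adjoint, preserves the functions of mean zero, and satisfies $[PP^*f]\le\tau[f]$. A nonzero function of mean zero has $[f]>0$. So all eigenvalues of $PP^*$ on that subspace are at most $\tau$.
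\end{proof}

\subsection{Proof of Theorem \ref{thm_exact}}
\begin{proof}
It suffices to prove \eqref{strong}. We may assume $\epsilon>0$. We may also assume $\tau>0$, since the case $\tau=0$ follows by letting $\tau\downarrow0$. Put
\[
v=\sigma^2(P)/L,\qquad \tilde v=\sigma^2(\tP)/L=\Cov_{\txi}(r,G),\qquad m=\txi r,\qquad m'=\txi G .
\]
Since $2\Cov_{\txi}(r,G)\le\Var_{\txi}(r)+\Var_{\txi}(G)$ and $|r|,|G|\le1$,
\begin{equation}\label{means}
m^2+m'^2\le2-2\tilde v .
\end{equation}
In particular $\tilde v\le1$, which proves \eqref{strong} when $s=1$. From now on, $s=\epsilon/\gamma<1$.

Define functions $A,B,C$ on $\X$ by
\[
Ur=\tfrac s2A,\qquad UG=\tfrac s2B,\qquad U(rG)=\tfrac s2C,
\]
and let $\bar A,\bar B,\bar C$ be their means under $\xi$. Lemma \ref{lem_key} with $\mu=2\Delta(x,\cdot)/\epsilon$ shows that $C+q(A,B)\le2$ at every state $x$.

The first identity in \eqref{pert} gives
\[
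\tilde v-\Cov_\xi(r,G)=\tfrac s2\bar C-mm'+\big(m-\tfrac s2\bar A\big)\big(m'-\tfrac s2\bar B\big).
\]
The second gives $LG\equiv2h-r+sZA$. With $z=2h^*/L$, it follows from \eqref{dual} that $\Cov_\xi(r,G)=v+\frac s2\xi(zA)$. Together, these give the exact formula
\begin{equation}\label{exact}
\frac2s(\tilde v-v)=\bar C+\xi(zA)-m\bar B-m'\bar A+\frac s2\bar A\bar B .
\end{equation}

Averaging $C+q(A,B)\le2$ under $\xi$ and using \eqref{q}, we get
\[
\bar C\le2-q(\bar A,\bar B)-\xi\big(q(A-\bar A,B-\bar B)\big)
\le2-\frac{\bar A^2+\bar B^2}{4}-\frac{\Var_\xi(A)}{2(1+\tau)}.
\]
Since $\xi z=0$, Lemma \ref{lem_back} gives
\[
\xi(zA)\le\frac{\Var_\xi(A)}{2(1+\tau)}+\frac{1+\tau}{2}\,\xi(z^2)\le\frac{\Var_\xi(A)}{2(1+\tau)}+2v .
\]
We insert both bounds into \eqref{exact} and use $2\bar A\bar B\le\bar A^2+\bar B^2$:
\begin{align*}
\frac2s(\tilde v-v)&\le2+2v-\frac{1-s}{4}(\bar A^2+\bar B^2)-m\bar B-m'\bar A\\
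&\stackrel{(1)}{\le}2+2v+\frac{m^2+m'^2}{1-s}
\stackrel{(2)}{\le}2+2v+\frac{2-2\tilde v}{1-s}.
\end{align*}
Step $(1)$ maximizes over $\bar A$ and $\bar B$, and step $(2)$ is \eqref{means}. Multiplying by $s(1-s)/2$ and collecting terms gives $\tilde v\le s(2-s)+(1-s^2)v$, which is \eqref{strong}.
\end{proof}

\subsection{Proof of Corollaries \ref{cor_est} and \ref{cor_risk}}
\begin{proof}[Proof of Corollary \ref{cor_est}]
Write $\tP=P_{n_1}$. On the event in Assumption \ref{asu}, both ergodicity coefficients are at most $\tau$. By Theorem \ref{thm_exact}, it remains to compare $\sigma^2_{n_1,n_2}$ with $\sigma^2(\tP)$.

If $(I-\tP-\one\nu)f=0$, then applying $\txi$ gives $\nu f=0$. So $\tP f=f$, hence $f$ is constant, hence $f=0$. Thus $F$ is well defined. Applying $\txi$ to the equation for $F$ shows that $\nu F=\nu r-\txi r$, and so $F-\tP F=r-\txi r$. Let
\[
w=F^2-(\tP F)^2=(r-\txi r)(F+\tP F).
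\]
Then $\sigma^2(\tP)=\txi w$ and $\sigma^2_{n_1,n_2}=\nu w$. We have $[F+\tP F]\le L$ and $|\nu(F+\tP F)|=|\nu r-\txi r|\le2$. Hence $\|w\|_\infty\le2(2L+2)=8/\gamma$. Since $\|\nu-\txi\|_1\le2\tau^{n_2}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_risk}]
Part (i) follows from Theorem \ref{thm_exact}, the inequality $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, and $|\txi r-\xi r|=|\xi\Delta\tZ r|\le\epsilon/\gamma$. In Example \ref{ex}, passing from $Q_0$ to $Q_{s/2}$ lowers the mean by $s$ and raises the variance from $0$ to $\omega_\tau(\epsilon)$. This gives equality.

For part (ii), any two kernels $P$ that are consistent with a given $\tP$ are within distance $2\epsilon$. Their variances thus lie in an interval of length at most $\omega_\tau(2\epsilon)$, and $\Phi$ can output its midpoint. Conversely, take an extremal pair for distance $2\epsilon$ and let $\tP$ be its average. Every $\Phi$ errs by at least $\omega_\tau(2\epsilon)/2$ on one member of the pair.
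\end{proof}

\subsection{Proof of Lemma \ref{lem_grad}}
\begin{proof}
The definition of $K_u$ gives
\begin{equation}\label{res}
I-K_u=uK_u(I-P),\qquad (I-K_u)Zf=u(K_uf-\xi f).
\end{equation}
Also, \eqref{var} applies to any function $f$ and gives $0\le\sigma^2(P,f)\le2\kappa[f]^2$.

\emph{Upper bound on $J$.} If two intervals contain zero, the products of their elements fill an interval whose length is at most the product of their lengths. Both $\bar r$ and $k$ have mean zero, with $[\bar r]\le1$ and $[k]\le2\kappa$. So $[g]\le4\kappa$ and $[W]\le4\kappa^2$. Taking $f=\operatorname{sign}h^*$ in \eqref{dual} gives $\xi|h^*|\le\kappa$. Hence $J\le[W]+2[h]\,\xi|h^*|\le6\kappa^2$.

\emph{Upper bound on $V$.} By \eqref{res}, $Z\one_x\equiv uK_u\one_x+ZK_u\one_x$ and $[K_u\one_x]\le2[Z\one_x]/u\le\kappa/u$. Using \eqref{dual} and $|\bar r|\le2$,
\[
\xi(x)|h^*(x)|=|\xi(\bar r\,Z\one_x)|\le2u\,\xi(x)+\kappa^2/u .
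\]
Optimizing over $u$ gives $\xi(x)h^*(x)^2\le8\kappa^2$. By Minkowski's inequality and \eqref{var},
\[
\sqrt V\le\sigma(P,g)+2\sqrt{8\kappa^2}\,\sigma(P,r)\le(\sqrt{32}+8)\kappa^{3/2}\le\sqrt{200\kappa^3}.
\]

\emph{Lower bound on $J$.} Suppose that $[h]=\kappa$, and write $J=\alpha\kappa^2$. Since $\sum_x\xi(x)\psi_x=W$, we have $[W]\le J$. Averaging $2\kappa|h^*(x)|\le[\psi_x]+[W]$ gives $\xi|h^*|\le\alpha\kappa$. Consequently $\sigma^2(P)\le2\xi(h^*r)\le2\alpha\kappa$.

Let $\Sigma$ be the symmetric bilinear form with $\Sigma(f,f)=\sigma^2(P,f)$. It is positive semidefinite. Since $Zh-h=ZPh$,
\[
\Sigma(r,h)=\xi(h^2)+\xi(\bar r\,Zh)-\xi(\bar rh)=\xi(h^2)+\xi(h^*\,Ph).
\]
The Cauchy--Schwarz inequality for $\Sigma$, together with $\xi h^*=0$, yields
\[
\xi(h^2)\le\sqrt{2\alpha\kappa\cdot2\kappa^3}+[Ph]\,\xi|h^*|\le(2\sqrt\alpha+\alpha)\kappa^2 .
\]
Now take $u=2\kappa$. By \eqref{res}, $K_u(h^2)\le\xi(h^2)+2\kappa[h^2]/u\le\xi(h^2)+\|h\|_\infty^2/2$. Jensen's inequality gives $g\ge(I-P)(h^2)$, so at every state
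\[
2[W]\ge(I-K_u)W=uK_ug-u\sigma^2(P)\ge h^2-K_u(h^2)-4\alpha\kappa^2 .
\]
Evaluate this at a state where $|h|=\|h\|_\infty\ge\kappa$. We obtain $2\alpha\ge\frac12-2\sqrt\alpha-5\alpha$, which forces $\alpha\ge1/40$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_norm}}
\begin{proof}
Write $K=K_\kappa$. By \eqref{res}, $Zf\equiv\kappa Kf+ZKf$. So $[Zf]\le2\kappa[Kf]\le2\kappa\|f\|_*$.

Choose $F\equiv Zf$ with $\|F\|_\infty=[Zf]$. As a function of $y$, the variance $\Var_y(F)$ equals
\[
(P-I)(F^2)+(F+PF)(f-\xi f).
\]
Apply $K$. The first term becomes $(K-I)(F^2)/\kappa\le\|F\|_\infty^2/\kappa\le4\kappa\|f\|_*^2$. The second becomes at most $2\|F\|_\infty\cdot2\|f\|_*\le8\kappa\|f\|_*^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_exp}}
\begin{proof}
By \eqref{pert}, $Uf=\Delta Zf+\Delta ZUf$. For a $\theta$-regular $f$, this gives $\|Uf\|_*\le\theta\|f\|_*+\theta\|Uf\|_*$. Hence
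\begin{equation}\label{reg}
\|Uf\|_*\le2\theta\|f\|_*,\qquad\|\Delta ZUf\|_*\le2\theta^2\|f\|_* .
\end{equation}
Again by \eqref{pert}, $\sigma^2(\tP)=\Cov_{\txi}(\bar r,k+2\eta)$. The functions $\bar r$, $k$ and $\eta$ have mean zero under $\xi$, and $\xi g=\sigma^2(P)$. Therefore
\[
\sigma^2(\tP)-\sigma^2(P)=\xi Ug+2\xi(\bar r\,ZUr)+2\xi U(\bar r\eta)-(\xi Ur)\,\xi U(k+2\eta).
\]
After subtracting \eqref{D}, the right-hand side becomes
\[
\xi\Delta ZUg+2\xi(\bar r\,Z\Delta ZUr)+2\xi U(\bar r\eta)-(\xi Ur)\,\xi U(k+2\eta).
\]
We have $\|k\|_\infty\le4\kappa$ and $\|g\|_\infty\le8\kappa$. By Lemma \ref{lem_norm} and \eqref{reg}, $\|\eta\|_\infty\le2[\eta]\le8\kappa\theta$. Thus $\|\bar r\eta\|_\infty\le16\kappa\theta$ and $\|k+2\eta\|_\infty\le12\kappa$. Using \eqref{reg}, and also Lemma \ref{lem_norm} for the second term, the four terms are bounded in absolute value by $16\kappa\theta^2$, $8\kappa\theta^2$, $64\kappa\theta^2$ and $48\kappa\theta^2$.
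\end{proof}

\subsection{Proof of Theorem \ref{thm_kappa}}
\begin{proof}
We use repeatedly that $\|\Delta f\|_\infty\le\epsilon[f]$. If $\tP f=f$, then $f\equiv Z\Delta f$, and so $[f]\le\kappa\epsilon[f]$. For $\kappa\epsilon<1$ this forces $f$ to be constant, so $\tP$ is unichain. By Lemma \ref{lem_norm}, every function is $2\kappa\epsilon$-regular. Lemma \ref{lem_exp} then gives
\begin{equation}\label{taylor}
|\sigma^2(\tP)-\sigma^2(P)-D(\Delta)|\le544\,\kappa^3\epsilon^2\qquad\text{whenever }\kappa\epsilon\le1/4 .
\end{equation}
In particular, $D$ is the differential of $\sigma^2$ at each unichain kernel.

(i) For $t\in[0,1]$, let $Z_t$ be the deviation matrix of the unichain kernel $P+t\Delta$. By \eqref{pert}, $[Z_tf]\le\kappa[f]+t\kappa\epsilon[Z_tf]$, so $\tau_1(Z_t)\le\kappa/(1-t\kappa\epsilon)$. We have $|D(\Delta)|\le\epsilon J$. Applying Lemma \ref{lem_grad} at each $P+t\Delta$,
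\[
|\sigma^2(\tP)-\sigma^2(P)|\le\int_0^1\frac{6\kappa^2\epsilon}{(1-t\kappa\epsilon)^2}\,dt=\frac{6\kappa^2\epsilon}{1-\kappa\epsilon}.
\]

(ii) Choose $r$ with $\|r\|_\infty\le1$ and $[Zr]=\kappa$. Suppose first that $\kappa\epsilon\le10^{-5}$. Let $y_x^+$ maximize $\psi_x$, let $y_x^-$ minimize it, and put
\[
\Delta^\pm(x,\cdot)=\frac\epsilon2\big(\one_{y_x^\pm}^\top-P(x,\cdot)\big).
\]
Both $P+\Delta^\pm$ are kernels within distance $\epsilon$ of $P$, and $D(\Delta^+)-D(\Delta^-)=\epsilon J$. By Lemma \ref{lem_grad}, one of them has $|D(\Delta^\pm)|\ge\kappa^2\epsilon/80$. By \eqref{taylor}, it changes the variance by at least $\kappa^2\epsilon/160$. If $10^{-5}<\kappa\epsilon\le1/2$, use the perturbation constructed for the radius $10^{-5}/\kappa$. This proves the claim with $c_0=10^{-7}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_sample}}
\begin{proof}
We use two classical facts. Bernstein's inequality says that a sum of independent centered variables, each bounded by $b$ in absolute value and with total variance $v$, exceeds $\sqrt{2v\beta}+2b\beta/3$ in absolute value with probability at most $2e^{-\beta}$. Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors in which the coordinates of every vector are bounded in absolute value by its norm.

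Let $\Delta=\hat P-P$, $\beta=\log(360|\X|^2/\delta)$ and $\theta=120\sqrt{\kappa\beta/n}$. For $C_0$ large enough, $\theta\le1/2$. Fix $t\in(0,1)$ and let $\tP=P+t\Delta$, so that now $U=t\Delta\tZ$. This kernel is unichain for every sample, because $\tP\ge(1-t)P$ entrywise.

\emph{Step 1: leaving out one row.} Call a random function \emph{$d$-simple} if, for each $x$, it always lies in a subspace $E_x$ of dimension at most $d$ that is determined by the samples at states other than $x$. Deterministic functions are $1$-simple. Deterministic linear maps preserve $d$, and the values of $d$ add under sums.

If $f$ is $d$-simple, then $\tZ f$ lies in
\[
\big\{F:\ (I-\tP)F\in E_x+\operatorname{span}(\one,\one_x)\big\}.
\]
This space does not depend on row $x$ of $\tP$, since that row affects only coordinate $x$ of $(I-\tP)F$. Its dimension is at most $d+3$, since $I-\tP$ has a one-dimensional null space. So $\tZ f$ is $(d+3)$-simple, and $ZUf=Z(I-P)\tZ f-Zf$ is $(2d+3)$-simple. In particular, $\eta$ is $5$-simple.

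Let $\mathcal F$ consist of $r$, $g$, $\bar r\eta$, $k+2\eta$ and the indicators $\one_y$ for $y\in\X$. Each $f\in\mathcal F$ is $6$-simple. Hence the functions $Zf$ and $ZUf$ with $f\in\mathcal F$ are $15$-simple, and there are at most $6|\X|$ of them.

\emph{Step 2: regularity.} For each $x$,
\[
N_x(F)=\sqrt{\frac{2\beta\Var_x(F)}{n}}+\frac{4\beta[F]}{3n}
\]
is a norm on functions modulo constants. Let $F$ be $15$-simple, and condition on the samples at states other than $x$. Choose an Auerbach basis $(F_i)$ of $E_x$ modulo constants for this norm. By Bernstein's inequality, $|\Delta F_i(x)|\le1$ for all $i$, except with probability at most $30e^{-\beta}$. Since $\Delta\one=0$, we then have $|\Delta F(x)|\le15N_x(F)$.

By a union bound, there is an event $\mathcal E_t$ of probability at least $1-180|\X|^2e^{-\beta}=1-\delta/2$ on which this holds for all $x$ and all the functions from Step 1. Let $f'$ be $f$ or $Uf$, with $f\in\mathcal F$. On $\mathcal E_t$, Jensen's inequality and Lemma \ref{lem_norm} give
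\[
\|t\Delta Zf'\|_*\le15\Big(\sqrt{\frac{24\kappa\beta}{n}}+\frac{8\kappa\beta}{3n}\Big)\|f'\|_*\le\theta\|f'\|_* .
\]
So every $f\in\mathcal F$ is $\theta$-regular for the perturbation $t\Delta$. Lemmas \ref{lem_norm} and \ref{lem_exp} and \eqref{pert} now show that, on $\mathcal E_t$,
\begin{equation}\label{good}
|\sigma^2(\tP)-\sigma^2(P)-tD(\Delta)|\le136\kappa\theta^2,\qquad
[\tZ\one_y]\le2\kappa\|\one_y+U\one_y\|_*\le4\kappa\quad(y\in\X).
\end{equation}

\emph{Step 3: passing to $\hat P$.} The sample space is finite. So $\mathcal E_t$ equals one fixed event $\mathcal E$ along some sequence $t\uparrow1$. On $\mathcal E$, the functions $\tZ\one_y$ stay bounded along this sequence, by \eqref{good} and $\txi\tZ=0$. A subsequential limit $F_y$ satisfies $(I-\hat P)F_y=\one_y-a_y$ for a constant $a_y$. Every stationary distribution of $\hat P$ must then give mass $a_y$ to $y$, so $\hat P$ is unichain. By Theorem \ref{thm_kappa}(i), $\sigma^2$ is continuous at $\hat P$. Hence, on $\mathcal E$,
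\[
|\sigma^2(\hat P)-\sigma^2(P)-D(\Delta)|\le136\kappa\theta^2 .
\]

\emph{Step 4: the linear term.} By \eqref{D}, $D(\Delta)$ is a sum of independent centered variables, one for each sample. Their total variance is $V/n$, and each is bounded by $2J/n\le12\kappa^2/n$. With probability at least $1-\delta/2$,
\[
|D(\Delta)|\le\sqrt{\frac{2V\log(4/\delta)}{n}}+\frac{8\kappa^2\log(4/\delta)}{n}.
\]
Both $\beta$ and $\log(4/\delta)$ are at most an absolute constant times $\log(|\X|/\delta)$. Adding the last two displays completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2020)]{aky}
A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Agrawal et~al.(2024)]{apm}
S.~Agrawal, L.~A. Prashanth, and S.~T. Maguluri. Markov chain variance estimation: A stochastic approximation approach. arXiv:2409.05733, 2024.

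\bibitem[arXiv:2612.20418(2026)]{lyap}
\emph{The statistical value of Lyapunov stability in reinforcement learning}. arXiv:2612.20418, 2026.

\bibitem[Azar et~al.(2013)]{amk}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.

\bibitem[Cohen et~al.(1993)]{cohen}
J.~E. Cohen, Y.~Iwasa, G.~Rautu, M.~B. Ruskai, E.~Seneta, and G.~Zbaganu. Relative entropy under mappings by stochastic matrices. \emph{Linear Algebra and its Applications}, 179, 1993.

\bibitem[Gyori and Paulin(2012)]{gp}
B.~M. Gyori and D.~Paulin. Non-asymptotic confidence intervals for MCMC in practice. arXiv:1212.2016, 2012.

\bibitem[Johndrow and Mattingly(2017)]{jm}
J.~E. Johndrow and J.~C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.

\bibitem[Kirkland et~al.(2008)]{kns}
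S.~J. Kirkland, M.~Neumann, and N.-S. Sze. On optimal condition numbers for Markov chains. \emph{Numerische Mathematik}, 110, 2008.

\bibitem[Laitinen and Vihola(2024)]{lv}
P.~Laitinen and M.~Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903, 2024.

\bibitem[Moulines et~al.(2025)]{mns}
E.~Moulines, A.~Naumov, and S.~Samsonov. A note on concentration inequalities for the overlapped batch mean variance estimators for Markov chains. arXiv:2505.08456, 2025.

\bibitem[Schweitzer(1968)]{schweitzer}
P.~J. Schweitzer. Perturbation theory and finite Markov chains. \emph{Journal of Applied Probability}, 5, 1968.

\bibitem[Seneta(1988)]{seneta88}
E.~Seneta. Perturbation of the stationary distribution measured by ergodicity coefficients. \emph{Advances in Applied Probability}, 20, 1988.

\bibitem[Seneta(1991)]{seneta91}
E.~Seneta. Sensitivity analysis, ergodicity coefficients, and rank-one updates for finite Markov chains. In \emph{Numerical Solution of Markov Chains}. Marcel Dekker, 1991.

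\bibitem[Trevezas and Limnios(2009)]{tl}
S.~Trevezas and N.~Limnios. Variance estimation in the central limit theorem for Markov chains. \emph{Journal of Statistical Planning and Inference}, 139, 2009.

\bibitem[Yu et~al.(2015)]{yyx}
P.~Yu, J.~Y. Yu, and H.~Xu. Central-limit approach to risk-aware Markov decision processes. arXiv:1512.00583, 2015.

\bibitem[Zurek and Chen(2024)]{zc}
M.~Zurek and Y.~Chen. The plug-in approach for average-reward and discounted MDPs: Optimal sample complexity analysis. arXiv:2410.07616, 2024.

\end{thebibliography}
\end{document}
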